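\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Multivariate Super-Resolution:\\ Telling the Sources Apart Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $K$ positive point sources in $d$ dimensions from a blurred image with $M$ pixels along each axis. It is known that $M=2K+1$ is enough for every configuration. We ask how many pixels a given configuration needs. Say that a camera \emph{resolves} the sources if they lie in different connected components of the set where some linear combination of its pixel functions is positive. For Gaussian and for ideal low-pass blur, we prove that the number of pixels needed to recover the sources exactly equals the number needed to resolve them, up to a factor depending only on $d$. In particular, sources in different cells of an $m\times\cdots\times m$ grid are recovered with $M=O_d(m)$, however uneven the grid is and wherever they lie in their cells. With noise, the contrast of the resolving function determines the noise amplification up to a factor $O_d(\log K)$ in the exponent. The criterion fails for general tensor products of Tchebychev systems.
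\end{abstract}

\noindent\textbf{Keywords.} Super-resolution, Tchebychev systems, Dual certificates, Nodal domains, Multivariate Vandermonde matrices

\section{Introduction}

Super-resolution asks for the positions and intensities of point sources of light, given finitely many pixels of a blurred image. When the intensities are positive and there is no noise, the sources may be arbitrarily close to each other. This was proved for Tchebychev systems ($T$-systems) on the line in \cite{SRR,ETT} and for their tensor products in the plane in \cite{EBT}. Kurmanbek and Robeva \cite{KR} showed that in every dimension $2K+1$ pixels per axis determine $K$ sources.

Sources on a line parallel to an axis do need at least $K$ pixels per axis, but other configurations need far fewer. Most known conditions for this are metric. For Fourier data, bandwidth $O_d(1/\Delta)$ suffices when the sources are $\Delta$ apart \cite{CF1,KNS}, and $O_d(r/\Delta)$ suffices when each ball of radius $\Delta$ holds at most $r$ of them \cite{MC,Li}. For one tight cluster these bounds are again of order $K$. Garc\'ia, Hern\'andez, Junca and Velasco \cite{GHJV} bound the required degree by invariants of the ideal of the support. This gives order $K^{1/d}$ for generic points, but leaves those invariants to be estimated for any particular configuration. The conditioning of clusters is studied in \cite{KN,Li,DB}.

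The dual certificate of \cite{KR} is a sum of products that vanish on axis-parallel walls drawn \emph{through} the sources. If the sources have distinct coordinates, each one needs its own wall. Walls drawn \emph{between} the sources are much cheaper, since about $K^{1/d}$ per axis may put every source in its own cell. This suggests our question.
\begin{quote}
\emph{If a camera has enough pixels to draw walls between the sources, does it have, up to a constant factor, enough pixels to recover them exactly?}
\end{quote}
We show that the answer is yes for the two standard point-spread functions, even when the walls are curved, and that this condition is also necessary.

\subsection*{Mathematical setup}

Let $\mu=\sum_{k=1}^K a_k\delta_{\theta_k}$, with $a_k>0$, have support $\Theta=\{\theta_k\}_{k=1}^K$ in a field of view $X$. A camera with $M$ pixels per axis has the pixel functions
\[
\Psi_j(t)=\psi^{(1)}(x^{(1)}_{j_1}-t_1)\cdots\psi^{(d)}(x^{(d)}_{j_d}-t_d),\qquad j\in\{0,\dots,M-1\}^d,
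\]
and forms the image $\cA_M\mu=(\int\Psi_j\,d\mu)_j$. We observe $y$ with $\|y-\cA_M\mu\|_F\le\delta$. As in \cite{KR}, we choose $\delta'\ge\delta$ and solve the feasibility program
\begin{equation}\label{eq:prog}
\text{find a finite nonnegative measure $\hat\mu$ on $X$ with } \|y-\cA_M\hat\mu\|_F\le\delta'.
\end{equation}
Let $V_M$ be the real span of the pixel functions. Throughout, pixel counts are odd and at least $3$. We consider two cameras.
\begin{itemize}
\item[(F)] \emph{Ideal low-pass blur.} Here $X=\T^d=(\mathbb R/2\pi\mathbb Z)^d$, $M=2n+1$, $\psi^{(i)}(\xi)=M^{-1/2}\sum_{|a|\le n}e^{\ii a\xi}$ and $x^{(i)}_j=2\pi j/M$. The pixel functions are orthonormal for the uniform probability measure.
\item[(G)] \emph{Gaussian blur.} Here $X=[0,1]^d$, the sources are interior points, $\psi^{(i)}(\xi)=e^{-\xi^2/\sigma_i^2}$ and $x^{(i)}_j=x^{(i)}_0+jh_i$. The widths $\sigma_i$, the offsets $x_0^{(i)}$ and the pitches $h_i>0$ are arbitrary, and stay fixed as $M$ varies.
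\end{itemize}

Let $\cT_n$ be the space of complex trigonometric polynomials on $\T^d$ with frequencies in $\{-n,\dots,n\}^d$. For both cameras,
\begin{equation}\label{eq:span}
V_{2n+1}=\{w_n\cdot(f\circ\phi):\ f\in\cT_n\text{ real}\}
\end{equation}
with $w_n$ smooth and positive. In (F), $w_n=1$ and $\phi$ is the identity. In (G), put $u_i=e^{2h_it_i/\sigma_i^2}$ and $\phi_i=2\arctan u_i$, so that $\phi$ is a diffeomorphism from $X$ onto a box in $(0,\pi)^d$. Up to a positive factor, the translates of $\psi^{(i)}$ span the polynomials of degree at most $2n$ in $u_i$. Dividing these by $(1+u_i^2)^n$ gives the trigonometric polynomials of degree at most $n$ in $\phi_i$, which proves \eqref{eq:span}.

Distances in $X$ and $\T^d$ are $\ell^1$ distances. The letters $C,c$ denote positive constants that depend only on $d$ and may change from line to line. We often use Bernstein's inequality $\|\partial_if\|_\infty\le n\|f\|_\infty$ for $f\in\cT_n$.

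\subsection*{Summary of results}

Section~\ref{sec:2} treats the \emph{noiseless case}. Theorem~\ref{thm:exact} shows that resolving and recovering a configuration take the same number of pixels, up to an explicit factor. Corollary~\ref{cor:walls} answers the question about walls. Proposition~\ref{prop:T} shows that the $T$-system property, which is all that the noiseless theorem of \cite{KR} uses, does not imply Theorem~\ref{thm:exact}.

Section~\ref{sec:3} treats the \emph{noisy case}. Theorem~\ref{thm:noise} bounds the noise amplification of an arbitrary configuration from both sides in terms of the contrast with which it can be resolved. It assumes no minimum distance, cluster model or genericity.

The closest earlier result in real algebraic geometry is Walsh's bound on the number of components of $\{p\ne0\}$ that a variety can meet \cite{Walsh}. Our main tool is a version of that bound for arbitrary sets. Its proof uses no decomposition into varieties, which is why it can be made stable under noise. All proofs are in the appendices.

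\section{The noiseless case}\label{sec:2}

\begin{definition}[Resolving function]
A continuous real function $P$ on $X$ (or on $\T^d$) \emph{$r$-resolves} a finite set $\Theta$ if $P>0$ on $\Theta$ and every connected component of $\{P>0\}$ contains at most $r$ points of $\Theta$. When $r=1$ we say that $P$ \emph{resolves} $\Theta$.
\end{definition}

Like the classical resolution criteria of optics, this asks only for a dip between the sources. It prescribes no values or derivatives, and it remains true when each source moves anywhere in its component.

\begin{theorem}[Noiseless measurements]\label{thm:exact}
Consider camera (F) or (G), and let $\delta=\delta'=0$.
\begin{enumerate}
\item[(a)] If some $P\in V_{M_0}$ $r$-resolves $\Theta$, then $\mu$ is the only solution of \eqref{eq:prog} whenever
\[ M\ge r(2d+1)^d(M_0+10). \]
\item[(b)] If $\mu$ is the only solution of \eqref{eq:prog} with $M$ pixels per axis, then some $P\in V_{2M+1}$ resolves $\Theta$.
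\end{enumerate}
\end{theorem}

\begin{corollary}[Walls between the sources]\label{cor:walls}
Cut $X$ into cells by arbitrary walls $\{t_i=c_{ij}\}$, where $1\le i\le d$ and $1\le j\le m$. Suppose that no source lies on a wall and that each cell holds at most $r$ sources. Then $\mu$ is the only solution of the noiseless program whenever $M\ge r(2d+1)^d(2m+11)$.
\end{corollary}

The order $rm$ is optimal, because $rm$ such sources may lie on one axis-parallel line, where the pixel functions span only $M$ dimensions. Evenly spaced walls give the metric conditions of the introduction, up to constants. If each cell holds exactly one source, the corollary uses $O_d(K)$ pixels in total, against $(2K+1)^d$ in \cite{KR}, and there are no exceptional positions. The constant is large: for camera (G) in the plane, the bound falls below $2K+1$ from $m=28$ on.

By \eqref{eq:span} we may work on the torus.

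\begin{definition}[Rank and interpolation constant]
For a finite set $A\subset\T^d$, let $\rk_n(A)$ be the dimension of the space of restrictions of $\cT_n$ to $A$. A \emph{Lagrange polynomial} of $a\in A$ equals $1$ at $a$ and $0$ on $A\setminus\{a\}$. Let $\Lambda_n(A)\in[1,\infty]$ be the least $\Lambda\ge1$ such that each $a\in A$ has a Lagrange polynomial $L_a\in\cT_n$ with $\|L_a\|_\infty\le\Lambda$.
\end{definition}

Thus $\Lambda_n(A)<\infty$ exactly when $\rk_n(A)=|A|$. The first lemma moves resolved points to places where interpolation is possible, while a prescribed penalty $F$ stays small. Its proof combines the critical point method of Milnor \cite{Milnor} with a measure estimate of Alexandrov--Bakelman--Pucci type and the classical B\'ezoutian.

\begin{lemma}[Moving the sources]\label{lem:move}
Let $D\ge1$, $H\ge1$ and $0<\gamma\le1$. Let $P,F\in\cT_D$ be real, with $\|P\|_\infty\le1$ and $0\le F\le H$. Suppose that $P$ resolves $A$, and that $P\ge\gamma$ and $F\le\gamma/4$ on $A$. Then there is a set $A'\subset\T^d$ such that
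\[
|A'|=|A|,\qquad F\le1\text{ on }A',\qquad \Lambda_{dD}(A')\le C(D^2H/\gamma)^d .
\]
\end{lemma}

A penalty built from the polynomials that vanish on $A$ carries this information back to $A$.

\begin{proposition}[Resolved sets have large rank]\label{prop:count}
If $n\ge1$ and a real $P\in\cT_{2n}$ resolves $A$, then $|A|\le(2d+1)^d\rk_n(A)$.
\end{proposition}

\begin{corollary}[Cells met by an arbitrary set]\label{cor:walsh}
Let $\Sigma\subset\mathbb R^d$, and let $H_\Sigma(e)$ be the dimension of the space of restrictions to $\Sigma$ of polynomials of degree at most $e$. For every real polynomial $p$ of degree $D$, the set $\Sigma$ meets at most $(2d+1)^dH_\Sigma(d(D+2))$ components of $\{p\ne0\}$.
\end{corollary}

If $\Sigma$ lies on an irreducible complex variety $Z$ of dimension $j$, then $H_\Sigma(e)\le\deg(Z)\binom{e+j}{j}$ by \cite{Chardin}. So Corollary~\ref{cor:walsh} contains the bound $O_d(\deg(Z)D^j)$ of \cite[Theorem 1.5]{Walsh}, with an explicit constant.

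To pass from large rank to full rank we use Edmonds' matroid partition theorem, as Nagel and Trok \cite{NT} did for Segre's regularity bound, together with the next lemma.

\begin{lemma}[Unions]\label{lem:union}
Let the points of $B=B_1\cup\dots\cup B_s$ be at least $\Delta$ apart, and let $\Lambda_n(B_j)\le\Lambda$ for all $j$. Then $\Lambda_{s(n+1)}(B)\le(1+\pi d|B|\Lambda/\Delta)^s$.
\end{lemma}

The last step is a sum-of-squares certificate of a standard kind; compare \cite{GHJV}.

\begin{lemma}[Dual certificate]\label{lem:cert}
If $A\ne\emptyset$ and $\Lambda=\Lambda_n(A)<\infty$, then some real $Q\in\cT_{2n+1}$ vanishes on $A$ and satisfies
\[ c\,\dist(t,A)^2/|A|\le Q(t)\le C|A|^2\Lambda^2\qquad(t\in\T^d). \]
\end{lemma}

All of these steps multiply polynomials, which a general $T$-system does not allow. Some such structure is necessary.

\begin{proposition}[$T$-systems are not enough]\label{prop:T}
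There are two sequences of functions on $[0,1]$ whose first $M$ terms form $T$-systems for every $M$, with the following property. For every $M$, some finite set in $(0,1)^2$ is resolved by a combination of the first $3\times3$ products, and yet no nonnegative measure with that support is determined by the first $M\times M$ products.
\end{proposition}

\section{The noisy case}\label{sec:3}

With noise, the depth of the dips matters.

\begin{definition}[Contrast]
The \emph{contrast} of a function $P$ that resolves $\Theta$ is $\min_\Theta P/\|P\|_\infty\in(0,1]$.
\end{definition}

We measure the error in the manner of \cite{CF2}. Partition $X$ into Borel sets $X_1,\dots,X_K$ so that $\theta_k$ is a nearest source to every point of $X_k$, and put
\[
\cE(\mu,\hat\mu)=\int\dist(t,\Theta)^2\,d\hat\mu(t)+\sum_{k=1}^K|\hat\mu(X_k)-a_k| .
\]

\begin{definition}[Noise amplification]
Let $S_M(\Theta)\in[1,\infty]$ be the least $S\ge1$ such that $\cE(\mu,\hat\mu)\le S\|\cA_M(\hat\mu-\mu)\|_F$ for all finite nonnegative measures $\mu,\hat\mu$ on $X$ with $\operatorname{supp}\mu=\Theta$.
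\end{definition}

If $S_M(\Theta)$ is finite, every solution of \eqref{eq:prog} has $\cE\le2S_M(\Theta)\delta'$. This also controls the generalized Wasserstein distance used in \cite{KR}. Moving the mass of $\hat\mu$ in $X_k$ to $\theta_k$ and applying the Cauchy--Schwarz inequality gives
\[ d_{GW}(\mu,\hat\mu)\le\cE+\sqrt{\cE\,(\|\mu\|_{TV}+\cE)} . \]

\begin{theorem}[Noisy measurements]\label{thm:noise}
Consider camera (F).
\begin{enumerate}
\item[(a)] If some $P\in V_{M_0}$ resolves $\Theta$ with contrast at least $\gamma$, then for all $M\ge CM_0$,
\[ S_M(\Theta)\le(M_0/\gamma)^{C\log(2K)} . \]
\item[(b)] If $S_M(\Theta)<\infty$, then some $P\in V_{2M+1}$ resolves $\Theta$ with contrast at least $(MS_M(\Theta))^{-C}$.
\end{enumerate}
For camera (G) the same statements hold with the bounds $(\kappa/\gamma)^{C\log(2K)}$ and $(\kappa S_M(\Theta))^{-C}$, provided in (a) that the sources are at least $\gamma$ away from the boundary. Here $\kappa$ depends only on the camera and the pixel counts.
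\end{theorem}

\begin{corollary}[Walls and noise]\label{cor:wallsnoise}
For camera (F), take walls as in Corollary~\ref{cor:walls} with $r=1$. Suppose that every source is at least $\eta$ away from every wall. Then $S_M(\Theta)\le(2\pi/\eta)^{Cm\log(2K)}$ for all $M\ge Cm$. The exponent of $1/\eta$ cannot be made smaller than $m-1$.
\end{corollary}

When all cells are occupied, the exponent is $O_d(K^{1/d}\log K)$, uniformly over the positions. For comparison, the singular value bounds of \cite{KN,Li} for an arbitrary cluster of $K$ points have exponent $K-1$ in the minimum distance. The hyperplane bound of \cite{Li} lowers this to $\lceil(K-1)/d\rceil$ for generic clusters.

\medskip
\noindent\textit{\textbf{Outline of the proof of Theorem~\ref{thm:noise}.}}
We replace ranks by approximate ranks. The leading-term argument behind Proposition~\ref{prop:count} gives no control of norms, so Lemma~\ref{lem:power} replaces it by a trace estimate. With Lemma~\ref{lem:move}, this finds a large well-conditioned subset in every set of sources (Lemma~\ref{lem:subset}). Products of polynomials then isolate half of the sources at a time, which gives Proposition~\ref{prop:lagrange}. The theorem follows by duality.

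\medskip
Fix $m\ge1$ and put $\ell=2d+1$. Let $p_\alpha=\prod_{i=1}^d\frac{m+1-|\alpha_i|}{(m+1)^2}$, a probability distribution on $\{-m,\dots,m\}^d$. Let $q=p^{*\ell}$ be its $\ell$-fold convolution, which is positive on $\{-\ell m,\dots,\ell m\}^d$. Define the unit vectors
\[
v(t)=\big(\sqrt{p_\alpha}\,e^{\ii\alpha\cdot t}\big)_\alpha,\qquad u(t)=\big(\sqrt{q_\beta}\,e^{\ii\beta\cdot t}\big)_\beta .
\]
Distances from these vectors to complex subspaces are Euclidean.

\begin{lemma}[Raising the accuracy to a power]\label{lem:power}
For every subspace $U$ there is a subspace $Y$ with $\dim Y\le C_0\dim U$ such that
\[ \dist(u(t),Y)\le\sqrt2\,\dist(v(t),U)^{\ell}\qquad(t\in\T^d). \]
Here $C_0\ge1$ depends only on $d$.
\end{lemma}

In the next two statements, a real $P\in\cT_m$ resolves a $K$-point set $\Theta\subset\T^d$ with contrast at least $\gamma$, and $R=2m/\gamma$.

\begin{lemma}[Well-conditioned subsets]\label{lem:subset}
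Every $A\subseteq\Theta$ has a subset $B$ with $|B|\ge|A|/C_0$ and $\Lambda_m(B)\le R^C$.
\end{lemma}

\begin{proposition}[Bounded Lagrange polynomials]\label{prop:lagrange}
There is an integer $1\le N\le Cm$ with $\Lambda_N(\Theta)\le R^{C\log(2K)}$. Consequently the Vandermonde matrix $[e^{\ii\alpha\cdot\theta}]$, with rows $\alpha\in\{-N,\dots,N\}^d$ and columns $\theta\in\Theta$, has full column rank and smallest singular value at least $R^{-C\log(2K)}$.
\end{proposition}

\section{Discussion}

For Gaussian and low-pass cameras, the number of pixels that a configuration needs is set by a topological condition, and its sensitivity to noise is governed by the contrast with which that condition holds.

Three questions remain open. We do not know whether the factor $\log(2K)$ in Theorem~\ref{thm:noise} can be removed; it enters only in the last step of the proof of Proposition~\ref{prop:lagrange}. We do not know whether $(2d+1)^d$ in Theorem~\ref{thm:exact} can be replaced by a polynomial in $d$. Finally, the example in Proposition~\ref{prop:T} uses curved walls. Corollary~\ref{cor:walls} refers only to the order of the coordinates, so it could still hold for all tensor products of $T$-systems.

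\appendix

\section{Proof of Lemma~\ref{lem:move}}

Put $\Phi=F-P$ and $\eta=\gamma/(4d)$. For $z\in\mathbb C^d$ with all $|z_i|\le\eta$, let
\[ \Phi_z(t)=\Phi(t)-\sum_{i=1}^d\operatorname{Re}(z_ie^{-\ii t_i}). \]
Then $\Phi_z\in\cT_D$, $|\Phi_z-\Phi|\le\gamma/4$ and $\|\Phi_z\|_\infty\le3H$.

\emph{Step 1: choice of $z$.} Write $z_ie^{-\ii t_i}=s_i+\ii s_i'$ with $s_i,s_i'$ real. Then $\partial_i\Phi_z(t)=\partial_i\Phi(t)-s_i'$ and $\nabla^2\Phi_z(t)=\nabla^2\Phi(t)+\diag(s)$. So if $t$ is a critical point of $\Phi_z$, then $z=W(t,s)$ with $s\in[-\eta,\eta]^d$, where
\[ W_i(t,s)=(s_i+\ii\,\partial_i\Phi(t))\,e^{\ii t_i}. \]
We have
\[ e^{-\ii t_i}\,dW_i=(ds_i-\partial_i\Phi\,dt_i)+\ii\Big(\sum_j\partial_j\partial_i\Phi\,dt_j+s_i\,dt_i\Big), \]
so the real Jacobian determinant of $W$ has absolute value $|\det(\nabla^2\Phi(t)+\diag(s))|$. Consider the subset of $\T^d\times[-\eta,\eta]^d$ on which this is at most $(\eta/5)^d$. By the area formula, its image has volume at most $(4\pi\eta)^d(\eta/5)^d$. This is less than the volume $(\pi\eta^2)^d$ of the polydisc. Fix $z$ in the polydisc and outside this image. Then
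\begin{equation}\label{eq:hess}
|\det\nabla^2\Phi_z|>(\eta/5)^d\quad\text{at every critical point of }\Phi_z .
\end{equation}

\emph{Step 2: choice of $A'$.} Let $\Omega$ be a component of $\{P>0\}$ that contains a point of $A$. At that point $\Phi_z\le-\gamma/2$. On $\partial\Omega$ we have $P=0$, so $\Phi_z\ge-\gamma/4$ there. Hence the minimum of $\Phi_z$ over $\overline\Omega$ is attained at a critical point in $\Omega$. At this point $\Phi<0$, so $F<P\le1$. Let $A'$ consist of one such point for each $\Omega$.

\emph{Step 3: interpolation.} Fix $a\in A'$, put $f_i=\partial_i\Phi_z$, and define
\[
B_{ij}(t)=\frac{f_i(t_1,\dots,t_j,a_{j+1},\dots,a_d)-f_i(t_1,\dots,t_{j-1},a_j,\dots,a_d)}{e^{\ii(t_j-a_j)}-1}.
\]
The numerator vanishes when $t_j=a_j$, so $B_{ij}\in\cT_D$. Moreover $B(a)=-\ii\nabla^2\Phi_z(a)$, and $\|B_{ij}\|_\infty\le\frac\pi2\|\partial_jf_i\|_\infty\le5D^2H$. Since $f_i(a)=0$, telescoping gives
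\[ f_i(t)=\sum_jB_{ij}(t)\,(e^{\ii(t_j-a_j)}-1). \]
Thus $B(t)$ is singular at every critical point $t\ne a$. Therefore $\det B/\det B(a)\in\cT_{dD}$ is a Lagrange polynomial of $a\in A'$. By \eqref{eq:hess}, its norm is at most $d!\,(25D^2H/\eta)^d$. \qed

\section{Proofs of Proposition~\ref{prop:count} and Corollary~\ref{cor:walsh}}

\emph{Proposition~\ref{prop:count}.} Let $h=\rk_n(A)$ and $\ell=2d+1$, and suppose that $|A|>\ell^dh$. Order $\mathbb Z^d$ lexicographically, so that leading frequencies add under multiplication. The elements of $\cT_n$ that vanish on $A$ form a space of dimension $(2n+1)^d-h$. Choose a basis $\{g_\alpha\}$ of this space with distinct leading frequencies $\alpha$. The polynomials
\begin{equation}\label{eq:basis}
g_\alpha(t)^\ell\,e^{\ii\rho\cdot t},\qquad\rho\in\{-d,\dots,d\}^d,
\end{equation}
lie in $\cT_{\ell n+d}$ and have the distinct leading frequencies $\ell\alpha+\rho$. Since $\dim\cT_{\ell n+d}=\ell^d(2n+1)^d$, they form a basis of a subspace $J$ of codimension $\ell^dh$.

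Normalize $\|P\|_\infty=1$. Apply Lemma~\ref{lem:move} with $D=2n$, $\gamma=\min_AP$ and $F=\lambda\sum_\alpha|g_\alpha|^2$, where $\lambda\ge1$. In what follows, implied constants do not depend on $\lambda$. We obtain a set $A'$ of $|A|$ points on which every $|g_\alpha|\le\lambda^{-1/2}$. Its Lagrange polynomials $L_a\in\cT_{2dn}\subset\cT_{\ell n+d}$ have norm $O(\lambda^d)$.

The $L_a$ span a space of dimension $|A|>\ell^dh$. Hence $J$ contains some $G=\sum_ac_aL_a$ with $\max_a|c_a|=1$. We have $\|G\|_\infty=O(\lambda^d)$, so the coefficients of $G$ in the fixed basis \eqref{eq:basis} are $O(\lambda^d)$. It follows that
\[ 1=\max_{A'}|G|=O(\lambda^{d-\ell/2})=O(\lambda^{-1/2}), \]
which is false for large $\lambda$. \qed

\medskip
\noindent\emph{Corollary~\ref{cor:walsh}.} Substitute $x_i=\tan(t_i/2)$. Then $p^2/\prod_i(1+x_i^2)^D$ extends to an element of $\cT_D$. Multiply it by $\prod_i\cos^2(t_i/2)$ to get $P\in\cT_{D+1}$, which vanishes wherever some $t_i=\pi$. The components of $\{P>0\}$ correspond to those of $\{p\ne0\}$. Let $A$ be a finite set of points of $\Sigma$ in different components, and let $n=\lceil(D+1)/2\rceil$. Up to a common positive factor, the elements of $\cT_n$ are polynomials in $x$ of total degree at most $2nd\le d(D+2)$. So $\rk_n(A)\le H_\Sigma(d(D+2))$, and Proposition~\ref{prop:count} applies. \qed

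\section{Proofs of Lemmas~\ref{lem:union} and \ref{lem:cert}}

\emph{Lemma~\ref{lem:union}.} Fix $a\in B$. For $b\in B\setminus\{a\}$, choose a coordinate $i$ in which $a$ and $b$ are at least $\Delta/d$ apart, and put
\[ g_b(t)=\frac{e^{\ii t_i}-e^{\ii a_i}}{e^{\ii b_i}-e^{\ii a_i}} . \]
Then $g_b(a)=0$, $g_b(b)=1$ and $\|g_b\|_\infty\le\pi d/\Delta$. Let $L_{j,b}\in\cT_n$ be Lagrange polynomials for $B_j$ of norm at most $\Lambda$. The $j$th factor of
\[ \prod_{j=1}^s\Big(1-\sum_{b\in B_j\setminus\{a\}}g_bL_{j,b}\Big)\in\cT_{s(n+1)} \]
equals $1$ at $a$ and vanishes on $B_j\setminus\{a\}$. So the product is a Lagrange polynomial of $a\in B$, and it obeys the stated bound. \qed

\medskip
\noindent\emph{Lemma~\ref{lem:cert}.} Taking real parts, we may assume that the Lagrange polynomials $L_a$ are real. Put
\[ Q(t)=\Big(1-\sum_{a\in A}L_a(t)\Big)^2+\sum_{a\in A}L_a(t)^2\sum_{i=1}^d\big(1-\cos(t_i-a_i)\big). \]
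This vanishes on $A$ and obeys the upper bound. If $\sum_aL_a(t)\le1/2$, the first term is at least $1/4$. Otherwise $\sum_aL_a(t)^2\ge1/(4|A|)$, and every inner sum is at least $c\dist(t,A)^2$. The lower bound follows in both cases. \qed

\section{Proofs of Theorem~\ref{thm:exact} and Corollary~\ref{cor:walls}}\label{apx:exact}

\emph{Passing to the torus.} Let $M_0=2m_0+1$, and write $P=w_{m_0}\cdot(f\circ\phi)$ as in \eqref{eq:span}. For camera (F), put $P^*=f$. For camera (G), write $\phi(X)=\prod_i[\alpha_i,\beta_i]$ and put
\[ P^*(t)=f(t)\prod_{i=1}^d\big(1-\cos(t_i-\alpha_i)\big)\big(1-\cos(t_i-\beta_i)\big). \]
This vanishes on the boundary of the box. A component of $\{P^*>0\}$ that meets the box therefore lies in one component of $\{f>0\}\cap\phi(X)$. For both cameras, $P^*\in\cT_{m_0+2}$ $r$-resolves $\Theta^*=\phi(\Theta)$.

\emph{Part (a).} Let $n_1=\lceil(m_0+2)/2\rceil$ and $s=r(2d+1)^d$. Every $A\subseteq\Theta^*$ has a subset of size at least $|A|/r$ that $P^*$ resolves. Proposition~\ref{prop:count} then gives $|A|\le s\rk_{n_1}(A)$.

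Edmonds' theorem \cite{Edmonds} states that a finite family of vectors splits into $s$ linearly independent subfamilies if every subfamily has size at most $s$ times its rank. We apply it to the point evaluations on $\cT_{n_1}$, and obtain $\Theta^*=B_1\cup\dots\cup B_s$ with all $\Lambda_{n_1}(B_j)<\infty$. By Lemma~\ref{lem:union}, $\Theta^*$ has real Lagrange polynomials $L_k\in\cT_N$, where $N=s(n_1+1)\le s(m_0+5)/2$. Lemma~\ref{lem:cert} gives a nonnegative $Q\in\cT_{2N+1}$ whose zero set is $\Theta^*$.

Write $M=2n+1$. Since $s\ge3$, we have $4N+3\le s(M_0+9)+3\le M$, that is, $2N+1\le n$. Hence $w_n\cdot(Q\circ\phi)$ and all $w_n\cdot(L_k\circ\phi)$ lie in $V_M$. They have the same integrals against $\mu$ and against any solution $\hat\mu$. The first function forces $\hat\mu$ to be supported on $\Theta$, and the others force $\hat\mu(\{\theta_k\})=a_k$.

\emph{Part (b).} Let $M=2n+1$. The tensors $\cA_M\delta_{\theta_k}$ are linearly independent, since otherwise a small change of the amplitudes would give a second solution. So $\Lambda_n(\Theta^*)<\infty$. Take $Q$ from Lemma~\ref{lem:cert}. For small $\varepsilon>0$, the set $\{Q<\varepsilon\}$ lies in a union of disjoint open balls centered at the points of $\Theta^*$. Thus $w_{2n+1}\cdot((\varepsilon-Q)\circ\phi)\in V_{2M+1}$ resolves $\Theta$. \qed

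\medskip
\noindent\emph{Corollary~\ref{cor:walls}.} The polynomial
\begin{equation}\label{eq:walls}
f(t)=\prod_{i=1}^d\prod_{j=1}^m\sin^2\frac{t_i-\phi_i(c_{ij})}{2}
\end{equation}
lies in $\cT_m$, and $w_m\cdot(f\circ\phi)\in V_{2m+1}$ is positive exactly off the walls. Apply part (a). \qed

\section{Proof of Proposition~\ref{prop:T}}

Let $\chi(t)=\frac1{30}t^5\sin(1/t)$ with $\chi(0)=0$. Then $\chi\in C^2[0,1]$ and $|\chi''|\le29/30$. Put $\varphi_1=1$, $\varphi_2=t$ and $\varphi_3=t^2/2-\chi$. For $j\ge4$, choose $\varphi_j$ with $\varphi_j''=t^{j-3}(1-\chi'')$.

Suppose that a combination of $\varphi_1,\dots,\varphi_M$ has $M\ge3$ zeros. Its second derivative is $1-\chi''>0$ times a polynomial of degree at most $M-3$, and it has $M-2$ zeros by Rolle's theorem. So that polynomial is zero, the combination is affine, and all its coefficients vanish. Hence every initial segment of $(\varphi_j)$ is a $T$-system, the cases $M\le2$ being clear. For the second sequence take $1,t,t^2,\dots$.

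The function
\[ P(t_1,t_2)=t_1t_2-\varphi_3(t_1)-\tfrac12t_2^2=\chi(t_1)-\tfrac12(t_1-t_2)^2 \]
is a combination of the first $3\times3$ products. It is positive at the points $(s_k,s_k)$, where $s_k=1/(2\pi k+\pi/2)$ and $k\ge1$. It is nonpositive on the lines $t_1=1/(2\pi k)$, which separate these points. So $P$ resolves any $M^2+1$ of them. Their images under the first $M\times M$ products are linearly dependent, so positive amplitudes can always be changed without changing the image. \qed

\section{Proof of Lemma~\ref{lem:power}}

Define a linear map $E$ on coordinate vectors by
\[
Ee_\beta=q_\beta^{-1/2}\sum_{\alpha^1+\dots+\alpha^\ell=\beta}\sqrt{p_{\alpha^1}\cdots p_{\alpha^\ell}}\;e_{\alpha^1}\otimes\dots\otimes e_{\alpha^\ell}.
\]
Then $E$ is an isometry and $Eu(t)=v(t)^{\otimes\ell}$. Let $\Pi$ be the orthogonal projection onto $U$, and let $\Pi_j$ be $\Pi$ acting on the $j$th tensor factor. Put $T=E^*(I-\Pi)^{\otimes\ell}E$. Since the $\Pi_j$ are commuting projections,
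\[
0\le T\le I,\qquad I-T\le\sum_{j=1}^\ell E^*\Pi_jE,\qquad\langle Tu(t),u(t)\rangle=\dist(v(t),U)^{2\ell}.
\]
Let $Y$ be spanned by the eigenvectors of $T$ with eigenvalue at most $1/2$. Then $\dist(u(t),Y)^2\le2\langle Tu(t),u(t)\rangle$, as required, and $\dim Y\le2\tr(I-T)$.

Two tuples $(\alpha^1,\dots,\alpha^\ell)$ with the same sum cannot differ in exactly one entry. So only the diagonal of $\Pi$ contributes to the trace:
\[
\tr(E^*\Pi_jE)=\sum_\alpha\Pi_{\alpha\alpha}\,\omega_\alpha,\qquad\omega_\alpha=\sum_\beta\frac{p_\alpha\,p^{*(\ell-1)}_{\beta-\alpha}}{q_\beta}.
\]
As $\Pi_{\alpha\alpha}\ge0$ and $\tr\Pi=\dim U$, we get $\dim Y\le2\ell\,(\max_\alpha\omega_\alpha)\dim U$. It remains to bound $\omega_\alpha$. It is a product of $d$ one-dimensional sums of the same form, so from now on $\alpha$ and $\beta$ are integers.

Let $N_r(y)$ count the ways of writing $y$ as an ordered sum of $r$ integers from $[0,m]$. This sequence is symmetric and unimodal. For $0\le y\le rm/2$ we therefore have
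\[
N_r(y)\le(y+1)^{r-1},\qquad(y+1)N_r(y)\ge\sum_{y'\le y}N_r(y')\ge(\lfloor y/r\rfloor+1)^r\ge\Big(\frac{y+1}r\Big)^r .
\]
In one dimension, $p^{*j}_x=N_{2j}(jm-|x|)/(m+1)^{2j}$. For a nonzero term of $\omega_\alpha$, put
\[ a=m+1-|\alpha|,\qquad b=(\ell-1)m+1-|\beta-\alpha|,\qquad z=\ell m+1-|\beta| . \]
Then $a,b\ge1$ and $z\ge a+b-1\ge\max(a,b)$. The term is at most
\[ (2\ell)^{2\ell}\,\frac{a\,b^{2\ell-3}}{z^{2\ell-1}}\le(2\ell)^{2\ell}\,\frac a{z^2}. \]
Each value $z\ge a$ comes from at most two values of $\beta$, and $\sum_{z\ge a}a/z^2\le2$. So each one-dimensional sum is at most $4(2\ell)^{2\ell}$. \qed

\section{Proof of Lemma~\ref{lem:subset}}

Normalize $\|P\|_\infty=1$. A shortest segment between two sources contains a zero of $P$. By Bernstein's inequality and a volume count,
\begin{equation}\label{eq:sep}
\text{the sources are at least $1/R$ apart, and }K\le R^C .
\end{equation}
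Since $R\ge\max(2,m,1/\gamma)$, constants and fixed powers of $m$, $1/\gamma$ and $K$ can all be absorbed into $R^C$.

We may assume that $A\ne\emptyset$. Let $0<\varepsilon<1$; no constant below depends on it. Choose $B\subseteq A$ to maximize $\varepsilon^{-|B|}\sqrt{\det\Gamma_B}$, where $\Gamma_B$ is the Gram matrix of $\{v(b)\}_{b\in B}$ and $\det\Gamma_\emptyset=1$. Let $U$ be the span of these vectors.

Removing a point from $B$ does not increase the objective. So each $v(b)$ is at least $\varepsilon$ away from the span of the others. Take a unit vector $\xi_b$ orthogonal to the others with $|\langle v(b),\xi_b\rangle|\ge\varepsilon$. Then $\langle v(t),\xi_b\rangle/\langle v(b),\xi_b\rangle$ is a Lagrange polynomial of $b$, and so $\Lambda_m(B)\le1/\varepsilon$.

Adding a point does not increase the objective either. So $\dist(v(a),U)\le\varepsilon$ for all $a\in A$. Apply Lemma~\ref{lem:move} with $D=2m$, $H=\varepsilon^{-2}$ and
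\[ F(t)=\frac{\gamma}{4\varepsilon^2}\dist(v(t),U)^2\in\cT_{2m}. \]
We obtain a set $A'$ of $|A|$ points with $\Lambda_{2dm}(A')\le R^C\varepsilon^{-2d}$, on which $\dist(v(\cdot),U)\le2\varepsilon/\sqrt\gamma$.

Take $Y$ from Lemma~\ref{lem:power}, and suppose that $|A'|>\dim Y$. Then some $\xi=\sum_{a\in A'}c_au(a)$ with $\max_a|c_a|=1$ is orthogonal to $Y$. Hence
\[ \|\xi\|\le\sum_{a\in A'}\dist(u(a),Y)\le R^C\varepsilon^{2d+1}. \]
Let $L=\sum_\beta\hat L_\beta e^{\ii\beta\cdot t}\in\cT_{2dm}\subset\cT_{\ell m}$ be the Lagrange polynomial of a point of $A'$ with $|c_a|=1$. Since $q_\beta\ge(m+1)^{-2\ell d}$, Parseval's identity gives
\[
1=\Big|\sum_ac_aL(a)\Big|=\Big|\sum_\beta\hat L_\beta\,q_\beta^{-1/2}\xi_\beta\Big|\le(m+1)^{\ell d}\|L\|_\infty\|\xi\|\le R^{C_1}\varepsilon,
\]
where $C_1>0$ depends only on $d$. For $\varepsilon=R^{-C_1-1}$ this is a contradiction. With this choice, $|A|\le\dim Y\le C_0|B|$ and $\Lambda_m(B)\le R^{C_1+1}$. \qed

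\section{Proof of Proposition~\ref{prop:lagrange}}

Let $s=\lceil2C_0\rceil$ and $N=2s(m+1)$. We use \eqref{eq:sep} throughout.

\emph{Step 1: in every $A\subseteq\Theta$, at least half of the points have Lagrange polynomials for $A$ that lie in $\cT_N$ and have norm at most $R^C$.}

Apply Lemma~\ref{lem:subset} $s$ times, each time to the points of $A$ not yet chosen. Let $B$ be the union of the chosen sets, and let $Z=A\setminus B$. Then $|Z|\le(1-1/C_0)^s|A|\le|A|/6$. By Lemma~\ref{lem:union}, the set $B$ has Lagrange polynomials $L_b\in\cT_{N/2}$ of norm at most $R^C$.

Let $z_b\in\mathbb C^Z$ be the restriction of $L_b$ to $Z$. Among the subsets of $B$ that index a basis of the span of $\{z_b\}_{b\in B}$, choose $E_1$ with the largest Gram determinant. Choose $E_2\subseteq B\setminus E_1$ in the same way for the span of $\{z_b\}_{b\in B\setminus E_1}$. Each has at most $|Z|$ elements, so $A^+=B\setminus(E_1\cup E_2)$ has at least $|A|-3|Z|\ge|A|/2$ elements.

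Let $a\in A^+$ and $j\in\{1,2\}$. By Cramer's rule and maximality, $z_a=\sum_{b\in E_j}c_{j,b}z_b$ with $|c_{j,b}|\le1$. The polynomial
\[ f_j=L_a-\sum_{b\in E_j}c_{j,b}L_b \]
has norm at most $R^C$, equals $1$ at $a$, and vanishes on $A\setminus(E_j\cup\{a\})$. Since $E_1$ and $E_2$ are disjoint, $G_a=f_1f_2$ is the required Lagrange polynomial.

\emph{Step 2: the remaining points.} Let $A^-=A\setminus A^+$. If $L$ is a Lagrange polynomial for $A^-$, then $L-\sum_{a\in A^+}L(a)G_a$ is a Lagrange polynomial of the same point for $A$. This correction does not raise the degree above $N$. Therefore
\[ \Lambda_N(A)\le R^C\Lambda_N(A^-),\qquad|A^-|\le|A|/2 . \]
Starting from $\Theta$, we reach the empty set after at most $\log_2(2K)$ steps, and $\Lambda_N(\emptyset)=1$. This proves the first claim.

Let $\mathcal V$ be the Vandermonde matrix, and let $L_k$ be the Lagrange polynomials of $\Theta$. For $x\in\mathbb C^K$, Parseval's identity gives $|x_k|=|\sum_jx_jL_k(\theta_j)|\le\Lambda_N(\Theta)\|\mathcal Vx\|$. So the smallest singular value is at least $1/(\sqrt K\Lambda_N(\Theta))$. \qed

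\section{Proofs of Theorem~\ref{thm:noise} and Corollary~\ref{cor:wallsnoise}}

Write $M=2n+1$ and $\Theta^*=\phi(\Theta)$. For $f=\sum_jb_j\Psi_j\in V_M$, put $\|f\|_V=\|b\|_F$. Then
\begin{equation}\label{eq:dual}
\Big|\int f\,d(\hat\mu-\mu)\Big|\le\|f\|_V\,e,\qquad\text{where } e=\|\cA_M(\hat\mu-\mu)\|_F .
\end{equation}
For camera (F) we have $\|f\|_V\le\|f\|_\infty\le M^{d/2}\|f\|_V$, and we set $\kappa=M_0$ in part (a) and $\kappa=M$ in part (b). For camera (G), the map $\phi$ is smooth and bi-Lipschitz, the weights in \eqref{eq:span} are smooth and positive, and all norms on each of the finite-dimensional spaces involved are equivalent. We let $\kappa\ge2$ absorb the resulting constants and the pixel counts. None of these depends on $\Theta$.

\emph{Part (a).} Let $P^*$ be as in Appendix~\ref{apx:exact}. For camera (F), its contrast is at least $\gamma$. For camera (G), each of the $2d$ extra factors is at least $\gamma^2/\kappa$ on $\Theta^*$, so the contrast is at least $(\gamma/\kappa)^C$. Proposition~\ref{prop:lagrange} gives real Lagrange polynomials $L_k\in\cT_N$ for $\Theta^*$, with $N\le CM_0$ and $\|L_k\|_\infty\le(\kappa/\gamma)^{C\log(2K)}$. Take $Q$ from Lemma~\ref{lem:cert}. We choose the constant in the hypothesis $M\ge CM_0$ so that $n\ge3N+1$.

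Choose $g_k(t)=b_0+\sum_ib_i\sin(t_i-\phi(\theta_k)_i)$ so that $w_n\cdot(g_k\circ\phi)$ has value $1$ and gradient $0$ at $\theta_k$. Its coefficients are at most $\kappa^C$, and for camera (F) it is the constant $1$. Define elements of $V_M$ by
\[
f_0=w_n\cdot(Q\circ\phi),\qquad f_k=w_n\cdot\big((g_k\,(3L_k^2-2L_k^3))\circ\phi\big)\quad(1\le k\le K).
\]
Then $f_0$ vanishes on $\Theta$. For $k\ge1$ we have $f_k(\theta_j)=\delta_{jk}$ and $\nabla f_k(\theta_j)=0$. By Lemma~\ref{lem:cert}, Bernstein's inequality and \eqref{eq:sep}, there is a number $1\le\Gamma\le(\kappa/\gamma)^{C\log(2K)}$ with the following properties: $\dist(t,\Theta)^2\le\Gamma f_0(t)$ on $X$, all $\|f_k\|_V\le\Gamma$, and all second partial derivatives of the $f_k$ are bounded by $\Gamma$.

Taylor's formula at the nearest source gives $|f_k-\mathbf 1_{X_k}|\le\Gamma\dist(\cdot,\Theta)^2$ for $k\ge1$. Now \eqref{eq:dual} yields
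\[
\int\dist(t,\Theta)^2\,d\hat\mu\le\Gamma\int f_0\,d(\hat\mu-\mu)\le\Gamma^2e
\]
and
\[
|\hat\mu(X_k)-a_k|\le\Big|\int f_k\,d(\hat\mu-\mu)\Big|+\int|f_k-\mathbf 1_{X_k}|\,d\hat\mu\le(\Gamma+\Gamma^3)\,e .
\]
Hence $S_M(\Theta)\le3K\Gamma^3$, which proves (a).

\emph{Part (b).} Let $S=S_M(\Theta)$. Taking $\hat\mu=\mu+\sum_kx_k\delta_{\theta_k}$ with $x$ small, and then rescaling, we get
\[ \sum_k|x_k|\le S\,\Big\|\sum_kx_k\cA_M\delta_{\theta_k}\Big\|_F\qquad(x\in\mathbb R^K). \]
So $K\le M^d$, and the functional $\sum_jx_j\cA_M\delta_{\theta_j}\mapsto x_k$ is well defined and has norm at most $S$. Representing it by a tensor gives a function in $V_M$ of norm $\|\cdot\|_V\le S$ that equals $\delta_{jk}$ at $\theta_j$. By \eqref{eq:span}, $\Lambda=\Lambda_n(\Theta^*)\le\kappa^CS$.

Bernstein's inequality, applied to the Lagrange polynomials, shows that the points of $\Theta^*$ are at least $\Delta=1/(n\Lambda)$ apart. Take $Q$ and $c$ from Lemma~\ref{lem:cert}, and put $\varepsilon=c\Delta^2/(4K)$. The set $\{Q<\varepsilon\}$ lies in the union of the disjoint open balls of radius $\Delta/2$ around $\Theta^*$. So $\varepsilon-Q$ resolves $\Theta^*$ with contrast at least $\varepsilon/(\varepsilon+CK^2\Lambda^2)$. It follows that $w_{2n+1}\cdot((\varepsilon-Q)\circ\phi)\in V_{2M+1}$ resolves $\Theta$ with contrast at least $(\kappa S)^{-C}$. \qed

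\medskip
\noindent\emph{Corollary~\ref{cor:wallsnoise}.} The polynomial \eqref{eq:walls} is bounded by $1$, and it is at least $\gamma=(\eta/\pi)^{2dm}$ on $\Theta$. With $M_0=2m+1\le4^m$ we have $M_0/\gamma\le(2\pi/\eta)^{2dm}$, and Theorem~\ref{thm:noise}(a) gives the upper bound.

For the last claim, fix $m$ and $M$ and let $\eta\to0$. Take $\Theta=\{0,2\eta,\dots,2(m-1)\eta\}^d$, with walls at $\eta,3\eta,\dots,(2m-1)\eta$ on each axis. The finite difference of order $m-1$ along one axis is a signed measure on $\Theta$ with total variation $2^{m-1}$ and image of norm $O(\eta^{m-1})$. By the first inequality in the proof of part (b), $S_M(\Theta)$ grows at least like $\eta^{-(m-1)}$. \qed

\end{document}
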